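# Optimal Regret for Online Optimization with Sensitive and Semi-Sensitive Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study differentially private (DP) online learning, where a new model is published after each of $T$ examples. For convex losses whose sensitive features range over a domain of size $k$, we give an $\varepsilon$-DP algorithm with regret $\tilde O(\sqrt{T\log k/\varepsilon})$ in every dimension, which is optimal. When the whole example is sensitive, we show that the optimal $\varepsilon$-DP regret in dimension $d$ is $\tilde\Theta(\sqrt{dT/\varepsilon})$ for $d\le\varepsilon T\le d^2$. Thus the online problem is polynomially harder than the offline one.

We also determine the minimax regret of private prediction from $N$ experts against an oblivious adversary, up to factors polylogarithmic in $T$. The price of privacy is $\log^2N/\varepsilon$ under pure DP and $\log^{3/2}N/\varepsilon$ under approximate DP. Earlier bounds were polynomial in $T$ or in $N$. The same algorithm gives regret $\tilde O(\sqrt T+d/\varepsilon)$ for convex losses under approximate DP.

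## 1 Introduction

In online optimization, a learner chooses $w_t\in\mathcal W$ in round $t=1,\dots,T$. It then sees an example $x_t\in\mathcal X$ and pays $\ell(w_t;x_t)$. Its *regret* is

$$\mathbb E\sum_{t=1}^T\ell(w_t;x_t)-\min_{w\in\mathcal W}\sum_{t=1}^T\ell(w;x_t).$$

The examples are arbitrary but fixed in advance; that is, the adversary is oblivious. We require the entire sequence $(w_1,\dots,w_T)$ to be differentially private (Dwork et al., 2006). The two basic cases are convex Lipschitz losses, and prediction from experts, where $\mathcal W=[N]$ and the losses are arbitrary numbers in $[0,1]$.

Often only part of an example is confidential. In *semi-sensitive DP*, $\mathcal X=\mathcal X^{\rm pub}\times\mathcal X^{\rm priv}$ and only the second component is protected. We write $k=|\mathcal X^{\rm priv}|$, and we call the usual notion *full DP*. Ghazi et al. (2024) showed that offline convex optimization on $n$ examples has excess risk roughly $(\log k\cdot\log(1/\delta))^{1/4}/\sqrt{\varepsilon n}$ in this model, whatever the dimension.

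Their algorithm receives the whole dataset at the start. In advertising, their motivating application, models are retrained and deployed while the data arrive. Randomizing each label works online, but its cost is polynomial in $k$ (Ghazi et al., 2021; Chua et al., 2026).

We ask whether the offline price of privacy can be achieved online. For full DP this question goes back to Dwork et al. (2010), Jain et al. (2012), and Smith and Thakurta (2013). For experts, the offline price is $\log N/\varepsilon$ in units of total loss. The best online bounds we know of add to the non-private regret either $\mathrm{poly}(N)/\varepsilon$ (Agarwal and Singh, 2017) or, under approximate DP, $T^{1/3}\log N/\varepsilon^{2/3}$ (Asi et al., 2024).

### 1.1 Our Contributions

Throughout, $\varepsilon\in(0,1]$ and $\delta\in(0,1/2)$. The notation $\tilde O,\tilde\Theta$ hides only powers of $\log T$, or of $\log(T/\delta)$ under approximate DP. Convex problems have radius and Lipschitz constant $1$.

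Our first result is that dimension-independent rates with logarithmic dependence on $k$ can be achieved online, even under pure DP.

**Theorem 1 (Informal; see Theorem 9).** *For convex losses there is an $\varepsilon$-semi-sensitive DP algorithm with regret $\tilde O\big(\sqrt{T\min\{d,\log k\}/\varepsilon}\big)$. There is an $(\varepsilon,\delta)$-semi-sensitive DP algorithm with regret $\tilde O\big(\min\{d,\log k\}^{1/4}\sqrt{T/\varepsilon}\big)$.*

Under pure DP, each branch of the minimum has a matching lower bound.

**Theorem 2 (Informal; see Theorems 20 and 21).** *For convex losses in high dimension, $\varepsilon$-semi-sensitive DP requires regret $\Omega(\min\{T,\sqrt{T\log k/\varepsilon}\})$. In dimension $d$, full $\varepsilon$-DP requires regret $\Omega(\min\{T,\sqrt{dT/\varepsilon},d^{3/2}/\varepsilon\})$.*

The offline price of full $\varepsilon$-DP is $d/\varepsilon$ (Bassily et al., 2014). The second bound therefore separates online from offline private convex optimization by a factor of up to $\sqrt d$.

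Next we drop convexity and settle the experts problem.

**Theorem 3 (Informal; see Theorems 12 and 19).** *The minimax regret of private prediction from $N$ experts is*

$$\tilde\Theta\Big(\min\Big\{T,\ \sqrt{T\log N}+\frac{\log^2N}{\varepsilon}\Big\}\Big)\quad\text{under }\varepsilon\text{-DP},$$

$$\tilde\Theta\Big(\min\Big\{T,\ \sqrt{T\log N}+\frac{\log^{3/2}N}{\varepsilon}\Big\}\Big)\quad\text{under }(\varepsilon,\delta)\text{-DP with }\delta\le\varepsilon/\sqrt{\ln N}.$$

So the price of privacy contains no power of $T$, although it exceeds the offline price. The upper bounds hold under full DP, and they extend to convex losses.

**Theorem 4 (Informal; see Theorem 17).** *For convex losses there are fully private algorithms with regret $\tilde O(\sqrt T+d^2/\varepsilon)$ under $\varepsilon$-DP and $\tilde O(\sqrt T+d/\varepsilon)$ under $(\varepsilon,\delta)$-DP.*

### 1.2 Technical Overview

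Both of our algorithms use the same observation. On the sequences where privacy is expensive, a learner can do strictly better than every fixed comparator, and this negative regret pays for the privacy error.

**Convex Losses.** We estimate the sum of the gradients over dyadic intervals $I$. The estimates have dimension-independent error of order $\sqrt{|I|}$, but they are biased, and the usual analysis of gradient descent would give regret $T^{3/4}$. We give slightly more weight to short intervals than to long ones. This adds a negative term to the regret at every scale, which absorbs the bias.

**Experts.** We perturb the cumulative losses once, privately track the few experts close to the perturbed leader, and run a private learner on those experts only. Each newly tracked expert costs privacy. We show that if many experts come close to the lead, then many actually take it. One of them was tracked while it was still well behind, and the learner gains from its rise.

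After about $\log N$ such gains, the regret accumulated so far has been repaid. The algorithm can then discard all past data at no cost. Each example therefore pays for only $\tilde O(\log N)$ tracking events, however long the horizon is.

**Comparison to Previous Work.** Tree aggregation is due to Dwork et al. (2010) and Chan et al. (2011). Smith and Thakurta (2013) and Kairouz et al. (2021) apply it to gradients. Their method already gives the dimension-dependent branch of Theorem 1; the new upper bound there is the dimension-independent one.

Our sum estimator uses the projection step of Nikolov et al. (2013). Its pure-DP rate is due to Nikolov (2023). We need a second-moment bound, which we prove with a likelihood envelope in the spirit of Fitzsimons (2026).

Asi et al. (2023a), Agarwal et al. (2023), and Asi et al. (2024) obtain privacy by switching rarely. For convex losses the last paper has privacy term $T^{1/3}\sqrt d/\varepsilon^{2/3}$. This is a weighted geometric mean of $d^{1/4}\sqrt{T/\varepsilon}$ and $d/\varepsilon$. Hence Theorems 1 and 4 together recover it up to logarithms, and improve it polynomially when $\varepsilon T\gg d^{3/2}$.

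Asi et al. (2023b) obtain the privacy terms of Theorem 3 as upper bounds when some expert has zero loss. Asi et al. (2023a) show that such bounds are impossible against adaptive adversaries. Our experts algorithm builds on perturbed leaders (Kalai and Vempala, 2005) and uses the learner of Agarwal and Singh (2017) as a subroutine.

**Lower Bounds.** The adversary reveals the comparator one bit at a time and penalizes every decision inconsistent with the bits so far, as in convex body chasing (Friedman and Linial, 1993). The learner must then publish many different good decisions, and each one reveals new information about the same examples. We bound this information by packing (Hardt and Talwar, 2010) or by the fingerprinting argument of Steinke and Ullman (2017).

## 2 Preliminaries

We assume $T,N,k\ge2$ and allow $k=\infty$. The norm $\|\cdot\|$ is Euclidean for vectors and is the operator norm for matrices. The unit ball of $\mathbb R^d$ is $\mathcal B^d$.

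### 2.1 Differential Privacy

**Definition 5.** An algorithm $\mathsf A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathsf A(x)\in S]\le e^\varepsilon\Pr[\mathsf A(x')\in S]+\delta$ for all events $S$ and all neighboring sequences $x,x'$. It is $\varepsilon$-DP if this holds with $\delta=0$. Under full DP, neighbors differ in one example. Under semi-sensitive DP, they differ in the sensitive part of one example.

The following facts are standard (Dwork and Roth, 2014; Bun and Steinke, 2016). The composition and threshold bounds also apply to any single fixed pair of inputs.

**Fact 6.**

1. *Changing $n$ examples changes the output probabilities of an $\varepsilon$-DP algorithm by a factor of at most $e^{\varepsilon n}$.*
2. *An adaptive composition of $n$ mechanisms, each $\varepsilon_0$-DP, is $n\varepsilon_0$-DP. It is $(\varepsilon,\delta)$-DP if $\varepsilon_0\le\varepsilon/(4\sqrt{n\ln(1/\delta)})$.*
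3. *Adding Gaussian noise of standard deviation $4\Delta\sqrt{n\ln(1/\delta)}/\varepsilon$ to each of $n$ adaptive queries of Euclidean sensitivity $\Delta$ is $(\varepsilon,\delta)$-DP.*

A *run* of AboveThreshold with scale $\zeta$ draws one threshold noise from $\mathrm{Lap}(\zeta/2)$. It answers a sequence of threshold tests, adding fresh $\mathrm{Lap}(\zeta)$ noise to each, and stops at its first positive answer.

**Fact 7.** *If the tested quantities have sensitivity $\Delta$, a run is $(4\Delta/\zeta)$-DP.*

### 2.2 Assumptions on the Loss Function

In the *convex* problem, $\mathcal W\subseteq\mathcal B^d$ is closed and convex, and each $\ell(\cdot;x)$ is convex and $1$-Lipschitz. For radius $R$ and Lipschitz constant $G$, all bounds are multiplied by $RG$. In the *experts* problem, we identify example $t$ with its loss vector $\ell_t\in[0,1]^N$.

### 2.3 Concentration Bounds

**Fact 8.**

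1. *(Ledoux, 2001.) Let $X$ have an $a$-strongly log-concave density on a convex set, and let $f$ be $1$-Lipschitz. Then $\mathbb Ee^{\lambda(f(X)-\mathbb Ef(X))}\le e^{\lambda^2/(2a)}$ for all $\lambda$. Hence $\Pr[|f(X)-\mathbb Ef(X)|>\xi]\le2e^{-a\xi^2/2}$.*
2. *(Vitale, 1996.) For bounded $K\subset\mathbb R^d$ and $g\sim\mathcal N(0,I)$,*
$$\mathbb E\exp\Big(\sup_{v\in K}\big[\langle v,g\rangle-\|v\|^2/2\big]\Big)\le\exp\Big(\mathbb E\sup_{v\in K}\langle v,g\rangle\Big).$$
3. *(Davidson and Szarek, 2001.) A $p\times s$ matrix with $s\le p$ and independent $\mathcal N(0,1/p)$ entries has norm greater than $3$ with probability at most $e^{-p/2}$.*

## 3 Online Convex Optimization with Semi-Sensitive DP

**Theorem 9.** *Let $\bar d=\min\{d,\ln(kT)\}$. The convex problem has an $\varepsilon$-semi-sensitive DP algorithm with regret*
$$O\big(\log^{3/2}T\cdot\sqrt{\bar d\,T/\varepsilon}\big),$$
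*and an $(\varepsilon,\delta)$-semi-sensitive DP algorithm with regret*
$$O\big(\log^{5/4}T\cdot(\bar d\ln(1/\delta))^{1/4}\sqrt{T/\varepsilon}\big).$$

By appending zero losses, we may assume in this section that $T=2^J$.

### 3.1 Gradient Descent with Biased Interval Sums

A dyadic subinterval of $[T]$ of length $2^j$ has *level* $j$. Let $\mathcal I$ be the set of dyadic intervals that are left children. For $I\in\mathcal I$, let $j(I)$ be its level and $I'$ its right sibling. Given vectors $g_t$, write $S_I=\sum_{t\in I}g_t$. Given estimates $\hat S_I$, define

$$z_t=-\eta\sum_{I\in\mathcal I:\ t\in I'}c_{j(I)}\hat S_I,\qquad c_j=2-\frac jJ.\tag{1}$$

The intervals in this sum partition $[t-1]$. The next lemma makes no assumption about the estimation errors.

**Lemma 10.** *For all $g_1,\dots,g_T\in\mathcal B^d$, all estimates $\hat S_I$, and all $u\in\mathbb R^d$,*
$$\sum_t\langle g_t,z_t-u\rangle\le\frac{\|u\|^2}{2\eta}+\eta\Big(\frac{3T}2+2J\sum_{I\in\mathcal I}\|\hat S_I-S_I\|^2\Big).$$

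*Proof.* Let $V_j$ be the sum of $\|S_I\|^2$ over all intervals of level $j$. Then $V_0\le T$, and $V_{j+1}-V_j=2\sum_{I\in\mathcal I:\,j(I)=j}\langle S_I,S_{I'}\rangle$. Summation by parts gives

$$\sum_{I\in\mathcal I}c_{j(I)}\langle S_I,S_{I'}\rangle=\frac12\sum_{j<J}c_j(V_{j+1}-V_j)\ge\frac{V_J}2+\frac1{2J}\sum_{j<J}V_j-\frac{3T}2.$$

Since $c_j\le2$, we also have

$$c_{j(I)}\big|\langle\hat S_I-S_I,S_{I'}\rangle\big|\le\frac{\|S_{I'}\|^2}{2J}+2J\|\hat S_I-S_I\|^2.$$

Combining these inequalities,

$$\sum_t\langle g_t,z_t\rangle=-\eta\sum_{I\in\mathcal I}c_{j(I)}\langle\hat S_I,S_{I'}\rangle\le-\frac{\eta V_J}2+\eta\Big(\frac{3T}2+2J\sum_{I\in\mathcal I}\|\hat S_I-S_I\|^2\Big).$$

Finally, $-\langle S_{[T]},u\rangle\le\eta V_J/2+\|u\|^2/(2\eta)$. ∎

### 3.2 Estimating One Sum

For a symmetric compact convex set $K$, let $h_K(z)=\max_{v\in K}\langle v,z\rangle$. Let $\|\cdot\|_K$ be the gauge of $K$, which is infinite outside the span of $K$.

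**Lemma 11.** *Let $K\subseteq\mathcal B^d$ be a public symmetric compact convex set. Let $\omega\ge1$ satisfy $\mathbb Eh_K(g)\le\omega$ for $g\sim\mathcal N(0,I)$. Let $S$ be the sum of $n$ private vectors in $K$.*

1. *For $\varepsilon_0\le1$, there is an $\varepsilon_0$-DP estimate with $\mathbb E\|\hat S-S\|^2=O(n\omega^2/\varepsilon_0)$.*
2. *From $S+\mathcal N(0,\sigma^2I)$ one can compute an estimate with $\mathbb E\|\hat S-S\|^2\le2n\sigma\omega$.*

*Proof.* For a noise vector $Z$, let $\hat S$ be the Euclidean projection of $S+Z$ onto $nK$. Since $S\in nK$,

$$\|\hat S-S\|^2\le\langle Z,\hat S-S\rangle\le2n\,h_K(Z).\tag{2}$$

This proves the second claim. For the first, put $\lambda=\varepsilon_0/2$ and $\sigma=2\omega/\lambda$, and define

$$U(z)=\min_v\Big\{\frac{\|z-v\|^2}{2\sigma^2}+\lambda\|v\|_K\Big\}.$$

Let $v(z)$ be the minimizer. Consider the measure with density $(2\pi\sigma^2)^{-d/2}e^{-U}$. Taking $v=0$ shows that its total mass is at least $1$. For an integer $i\ge0$, the mass of $\{z:i\le\lambda\|v(z)\|_K<i+1\}$ is at most

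$$e^{-i}\,\mathbb E\exp\Big(\sup_{a\in\frac{i+1}{\lambda\sigma}K}\big[\langle a,g\rangle-\|a\|^2/2\big]\Big)\le e^{-i+(i+1)/2},$$

by the substitution $z=\sigma g$ and Fact 8(2). So the measure is finite. If $Z$ is drawn from its normalization, then $\mathbb E\|v(Z)\|_K=O(1/\lambda)$.

First-order optimality of $v(z)$ gives $h_K(z-v(z))\le\lambda\sigma^2$. Also, $h_K(v)\le\|v\|\le\|v\|_K$. Therefore $\mathbb Eh_K(Z)=O(\omega^2/\lambda)$, and (2) gives the error bound.

For privacy, note that $|U(z+a)-U(z)|\le\lambda\|a\|_K$ and that neighboring sums differ by an element of $2K$. Hence $S+Z$ is $2\lambda$-DP. ∎

### 3.3 The Algorithm

Extend the loss to $\mathbb R^d$ by $\bar\ell(z;x)=\min_{w\in\mathcal W}\{\ell(w;x)+\|z-w\|\}$. The extension is convex and $1$-Lipschitz, and it equals $\ell$ on $\mathcal W$. Let $\Pi$ be the projection onto $\mathcal W$. Since $\|z-w\|\ge\|\Pi z-w\|$ for $w\in\mathcal W$, we have $\ell(\Pi z;x)\le\bar\ell(z;x)$. Fix a choice of subgradients $\nabla\bar\ell$.

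> **Algorithm 1.** For $t=1,\dots,T$:
>
> 1. Compute $z_t$ by (1) and play $w_t=\Pi z_t$.
> 2. Receive $x_t$ and set $g_t=\nabla\bar\ell(z_t;x_t)$.
> 3. For each $I\in\mathcal I$ ending at $t$, compute $\hat S_I$ by Lemma 11. Take $K$ to be the closed convex hull of $\{\pm\nabla\bar\ell(z_r;(x_r^{\rm pub},y)):r\in I,\ y\in\mathcal X^{\rm priv}\}$.

*Proof of Theorem 9.* Each set $K$ lies in $\mathcal B^d$ and has at most $2kT$ generators, so we may take $\omega^2=\min\{d,2\ln(2kT)\}$. For pure DP use $\varepsilon_0=\varepsilon/J$. For approximate DP use $\sigma=8\sqrt{J\ln(1/\delta)}/\varepsilon$.

**Privacy Analysis.** Regard all the estimates as released. Given the earlier releases, the points $z_r$ for $r\in I$ are fixed, and so is $K$. Changing $x_t^{\rm priv}$ then changes one summand of $S_I$ if $t\in I$, and changes nothing otherwise. At most $J$ intervals of $\mathcal I$ contain $t$, so Fact 6 gives the claim.

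**Utility Analysis.** Conditionally on the past, $\mathbb E\|\hat S_I-S_I\|^2\le\kappa|I|$. Here $\kappa=O(J\omega^2/\varepsilon)$ for pure DP and $\kappa=2\sigma\omega$ for approximate DP. For $u\in\mathcal W$,

$$\ell(w_t;x_t)-\ell(u;x_t)\le\bar\ell(z_t;x_t)-\bar\ell(u;x_t)\le\langle g_t,z_t-u\rangle.$$

The intervals of $\mathcal I$ have total length $JT/2$. By Lemma 10, the regret is at most $1/(2\eta)+\eta T(3/2+J^2\kappa)$. Optimizing $\eta$ gives $O(J\sqrt{\kappa T})$. ∎

## 4 Private Prediction from Experts

**Theorem 12.** *The experts problem has a fully $\varepsilon$-DP algorithm with regret $\tilde O(\sqrt{T\log N}+\log^2N/\varepsilon)$. It has a fully $(\varepsilon,\delta)$-DP algorithm with regret $\tilde O(\sqrt{T\log N}+\log^{3/2}N/\varepsilon)$.*

For use in Section 5, we allow an arbitrary prior $\pi$ on $[N]$ with positive entries. The other parameters are a scale $\Lambda$, a number $B>0$, and a failure probability $\beta\le(2T)^{-4}$. Set

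$$L=\ln(1/\beta),\quad m=\lceil5+5L\rceil,\quad F=16m,\quad Q=\lceil16(B+2L)\rceil,\quad H=\lceil\log_2T\rceil+1.$$

### 4.1 Experts Near the Perturbed Leader

*Time $t$* is the moment just after $\ell_t$ is revealed, and time $0$ is the beginning. Fix a starting time $s$ and independent standard exponential variables $E_1,\dots,E_N$. For $t\ge s$, define

$$q_t(j)=\pi_j\exp\Big(-\frac1\Lambda\sum_{s<r\le t}\ell_r(j)\Big),\qquad W_t=\sum_jq_t(j),\qquad p_t(j)=\frac{q_t(j)}{W_t},$$

$$C_t(j)=\Lambda\ln\frac{E_j}{q_t(j)},\qquad M_t=\min_jC_t(j),\qquad D_t(j)=\frac{C_t(j)-M_t}\Lambda.$$

Thus $C_t(j)$ is the cumulative loss of $j$ plus a fixed random offset. We call $D_t(j)$ the *depth* of $j$. The almost surely unique expert of depth zero is the *leader*. A depth changes by at most $1/\Lambda$ in one round, and its sensitivity is at most $2/\Lambda$.

**Lemma 13.** *The variable $W_te^{M_t/\Lambda}$ is standard exponential. For $x\ge0$ we have $\Pr[D_t(j)\le x]\le e^xp_t(j)$. Consequently, $\mathbb E\sum_je^{-2D_t(j)}\le2$.*

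*Proof.* The variables $E_j/q_t(j)$ are independent exponentials with rates $q_t(j)$. This gives the first claim, and it gives

$$\Pr[D_t(j)\le x]=\frac{e^xq_t(j)}{e^xq_t(j)+W_t-q_t(j)}\le e^xp_t(j).$$

The last expectation equals $\int_0^\infty2e^{-2x}\sum_j\Pr[D_t(j)\le x]\,dx\le2$. ∎

The next lemma is the key step. Its bound depends neither on $N$ nor on the length of the interval.

**Lemma 14.** *Fix an interval $I$ of times. Let $\mathcal A$ be the set of experts that lead at some time in $I$. With probability at least $1-\beta$, at most $5|\mathcal A|+5L$ experts have depth at most $1$ at some time in $I$.*

*Proof.* Fix a nonempty $A\subseteq[N]$. Let $\Omega$ be the set of vectors $E_A=(E_i)_{i\in A}$ for which every member of $A$ is the best member of $A$ at some time in $I$. The set $\Omega$ is a cone. For $j\notin A$, put

$$\tau_j(E_A)=\max_{t\in I}\ q_t(j)\min_{i\in A}\frac{E_i}{q_t(i)}.$$

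Up to a null set, $\mathcal A=A$ holds exactly when $E_A\in\Omega$ and $E_j>\tau_j$ for all $j\notin A$. Hence

$$\Pr[\mathcal A=A]=\int_\Omega e^{-\varphi},\qquad\text{where }\varphi(E_A)=\sum_{i\in A}E_i+\sum_{j\notin A}\tau_j(E_A).$$

On this event, an expert $j\notin A$ reaches depth at most $1$ exactly when $E_j\le e\tau_j$. Let $Y$ count these experts. Given $E_A$ and $\mathcal A=A$, the corresponding events are independent, with probabilities $1-e^{-(e-1)\tau_j}\le2\tau_j$. So the conditional mean of $(5/4)^Y$ is at most $\exp(\sum_j\tau_j/2)\le e^{\varphi/2}$.

The function $\varphi$ is homogeneous of degree one. Rescaling the cone therefore gives

$$\mathbb E\big[(5/4)^Y\mathbf 1_{\mathcal A=A}\big]\le\int_\Omega e^{-\varphi/2}=2^{|A|}\Pr[\mathcal A=A].$$

Since $(5/4)^4>2$ and $(5/4)^5>e$, Markov's inequality gives $\Pr[Y>4|A|+5L\mid\mathcal A=A]\le\beta$. ∎

### 4.2 Learning with Few Experts

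The following learner is that of Agarwal and Singh (2017). We include the analysis in the form we need.

**Lemma 15.** *For every $\eta>0$ there is an $(\varepsilon/2)$-DP learner for at most $F$ experts with the following guarantee. On any fixed sequence of unknown length at most $T$, its regret is at most*
$$\frac{\ln F}\eta+\frac{4FH^2(1+\ln F)}\varepsilon+\frac\eta8\sum_tr_t^2,$$
*where $r_t$ is the difference between the largest and smallest loss of its experts in round $t$.*

*Proof.* Add $\mathrm{Lap}(2FH/\varepsilon)$ noise to each coordinate of the loss sum over each completed dyadic interval. A round belongs to at most $H$ intervals, so this is $(\varepsilon/2)$-DP. Estimate each prefix sum from at most $H$ intervals, and add fresh noise so that every estimate contains exactly $H$ noise vectors. Play $j$ with probability proportional to $\exp(-\eta\cdot\text{estimated loss of }j)$.

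The noise has the same distribution in every round. The expected loss is therefore unchanged if we use a single noise vector $Z$ throughout. The resulting algorithm is exponential weights with prior proportional to $e^{-\eta Z_j}$. By the standard analysis using Hoeffding's lemma, its regret is at most $\ln F/\eta+2\|Z\|_\infty+\frac\eta8\sum_tr_t^2$. Finally, $\mathbb E\|Z\|_\infty\le H\cdot(2FH/\varepsilon)(1+\ln F)$. ∎

### 4.3 The Algorithm

The algorithm divides time into *epochs* of $Q$ *phases* each. The first epoch and its first phase start at time $0$.

> **Algorithm 2.**
>
> 1. When an epoch starts at time $s$, draw fresh $E_1,\dots,E_N$. Depths in this epoch are computed from the starting time $s$.
> 2. When a phase starts, all pairs $(j,h)\in[N]\times\{1/4,3/4\}$ become unflagged.
> 3. At every time $t$ of a phase, including its starting time, scan the unflagged pairs. Test whether $D_t(j)\le h$ using AboveThreshold with scale $\zeta=1/(16L)$. On a positive answer, flag the pair and start a new run.
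> 4. As soon as $F$ pairs are flagged, end the phase and start the next one at the same time. After $Q$ phases, also start a new epoch. If a phase ends at the time it started, abort and play a fixed expert from then on.
> 5. Call $j$ *active* if $(j,3/4)$ is flagged. After each time at which a flag was raised, start a new copy of the learner of Lemma 15 on the active experts, with $\eta=32F\ln F/\Lambda$. Play as this learner does. If no expert is active, play a fixed expert.

Steps 1–4 form the *tracker*. The tracker does not depend on the randomness of the learners in Step 5.

**Proposition 16.** *Suppose that $\Lambda\ge\Lambda_0:=128F^2H^2(1+\ln F)/\varepsilon$.*

1. *Fix two neighboring inputs on which each run of AboveThreshold is $\varepsilon_0$-DP. On this pair, Algorithm 2 is $\varepsilon$-DP if $\varepsilon_0\le\varepsilon/(2QF)$. It is $(\varepsilon,\delta)$-DP if $\varepsilon_0\le\varepsilon/(8\sqrt{QF\ln(1/\delta)})$.*
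2. *Let $A^*\subseteq[N]$ satisfy $\pi(A^*)\ge e^{-B}$, and let $r_t$ be the range of $\ell_t$ over the experts active in round $t$. The expected total loss is at most*
$$\sum_t\max_{j\in A^*}\ell_t(j)+O\big(\Lambda(B+L)\big)+\frac{4F\ln F}\Lambda\,\mathbb E\sum_tr_t^2.$$

*Proof.* Draw an independent vector $(E_j)$ in advance for every possible starting time $s$.

**Privacy Analysis.** Condition on these vectors, and suppose the inputs differ in round $r$. The probability of a tracker transcript is a product over its runs. Runs that finish before time $r$ contribute identical factors on the two inputs. So the transcript through the end of the first run that reaches time $r$ is $\varepsilon_0$-DP.

Fewer than $QF$ further runs belong to that epoch, and later epochs do not read $\ell_r$. By Fact 6(2), the tracker is $(\varepsilon/2)$-DP or $(\varepsilon/2,\delta)$-DP, respectively. Given its transcript, only one learner reads $\ell_r$. That learner costs another $\varepsilon/2$.

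**Utility Analysis.** Let $\mathcal G$ be the event that the following hold for every starting time $s$:

- (a) The conclusion of Lemma 14 holds for every interval of times in $[s,T]$.
- (b) $|M_t+\Lambda\ln W_t|\le\Lambda L$ for all $t\ge s$.
- (c) Every test with $|D_t(j)-h|\ge1/8$ is answered correctly.

By Lemmas 13 and 14, (a) and (b) fail with probability $O(T^3\beta)$. For (c), there are $O(TF)$ runs, and each threshold noise exceeds $1/16$ in absolute value with probability $\beta^2$. If none does, an error in (c) requires test noise of magnitude at least $|D_t(j)-h|-1/16$. This has probability

$$\beta\exp\big(-16L(|D_t(j)-h|-1/8)\big)\le\beta e^{2-2D_t(j)}.$$

Each time is scanned at most twice. Summing over $s,t,h,j$ and using Lemma 13 gives $O(T^2\beta)$, with no dependence on $N$. Hence $\mathcal G$ fails with probability $O(T^3\beta)$, which contributes $O(1)$ to the expected loss. From now on, fix the tracker's randomness so that $\mathcal G$ holds.

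By (a), at most $m$ experts have depth at most $1$ at any single time. By (c), the first scan of a phase raises at most $2m<F$ flags. So the algorithm never aborts. Every scan is completed unless it ends its phase.

*Segments.* The times at which flags are raised cut each phase into at most $F$ segments. Consider a segment consisting of the rounds $(a,b]$, and let $j$ be the leader at time $b$. Then $D_{b-1}(j)\le1/\Lambda\le1/8$, so $j$ is active after the scan at time $b-1$. No flag is raised strictly between $a$ and $b$, so $j$ is active throughout the segment. Its loss there is

$$C_b(j)-C_a(j)\le M_b-M_a.\tag{3}$$

*Complete phases.* Consider a phase that starts at time $t_0$ and raises its $F$th flag at time $t_1$. At least $F/2=8m$ experts have depth at most $1$ at some time in $[t_0,t_1]$. By (a), at least $7m/5\ge m+2$ experts lead in this interval. At most $m$ of them have depth at most $1$ at time $t_0$, and only one leads at time $t_1$. Hence some expert $j$ has $D_{t_0}(j)>1$ and leads at a time before $t_1$.

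By (c), both pairs of $j$ are flagged strictly between $t_0$ and $t_1$. Say $(j,3/4)$ is flagged at time $a$ and $(j,1/4)$ at time $b$. Condition (c) gives $D_{a-1}(j)>5/8$, so $D_a(j)\ge1/2$. It also gives $D_b(j)<3/8$, and therefore $a<b$. The rounds $(a,b]$ are a union of segments in which $j$ is active. The loss of $j$ on these rounds is

$$M_b-M_a+\Lambda\big(D_b(j)-D_a(j)\big)\le M_b-M_a-\Lambda/8.$$

Use (3) on the remaining segments of the phase. The losses of the best active experts of the segments then sum to at most $M_{t_1}-M_{t_0}-\Lambda/8$.

Now apply Lemma 15 to each segment. Its terms $\eta r_t^2/8$ sum to the last term of the proposition, so we omit them below. By the choice of $\eta$ and $\Lambda_0$, its other terms total at most $\Lambda/16$ per phase. The expected loss in a complete phase is therefore at most

$$M_{t_1}-M_{t_0}-\Lambda/16.$$

In the final, unfinished phase it is at most $M_T-M_{t_0}+\Lambda/16$.

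*Epochs.* Consider an epoch from time $s$ to time $t$. We have $W_s=1$, so (b) and the assumption on $A^*$ give

$$M_t-M_s\le-\Lambda\ln W_t+2\Lambda L\le\sum_{s<r\le t}\max_{j\in A^*}\ell_r(j)+\Lambda(B+2L).$$

In a complete epoch, the $Q$ phases save $Q\Lambda/16\ge\Lambda(B+2L)$, which cancels the last term. Only the final epoch contributes an excess, and it is at most $\Lambda(B+2L+1)$. ∎

*Proof of Theorem 12.* Let $\pi$ be uniform, $B=\ln N$, and $\beta=(2T)^{-4}$. Let $A^*$ consist of a best expert. By Fact 7, each run is $\varepsilon_0$-DP with $\varepsilon_0=128L/\Lambda$. The privacy conditions of Proposition 16 hold when $\Lambda\ge\Lambda_1$, where

$$\Lambda_1=\frac{256QFL}\varepsilon=\tilde O\Big(\frac{\log N}\varepsilon\Big)\qquad\text{or}\qquad\Lambda_1=\frac{1024L\sqrt{QF\ln(1/\delta)}}\varepsilon=\tilde O\Big(\frac{\sqrt{\log N}}\varepsilon\Big),$$

respectively. Since $r_t\le1$, the regret is $\tilde O(\Lambda\log N+T/\Lambda)$. Take $\Lambda=\Lambda_0+\Lambda_1+\sqrt{T/\ln N}$. ∎

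Theorem 12 also gives polylogarithmic dependence on $k$ for non-convex semi-sensitive problems. Consider online classification with public features, $k$ sensitive labels, and a class of Littlestone dimension $D$. There are at most $(kT+1)^D$ experts that read only the features and that, on each sequence, reproduce every hypothesis in the class (Daniely et al., 2015). Changing one label changes one loss vector. We obtain pure label DP with regret $\tilde O(\sqrt{TD\log k}+D^2\log^2k/\varepsilon)$.

## 5 From Experts to Convex Optimization

**Theorem 17.** *The convex problem has a fully $\varepsilon$-DP algorithm with regret $\tilde O(\sqrt T+d^2/\varepsilon)$, and a fully $(\varepsilon,\delta)$-DP algorithm with regret $\tilde O(\sqrt T+d/\varepsilon)$.*

We run Algorithm 2 on a discretization of $\mathcal W$, which takes time exponential in $d$. Replace the losses by $f_t=\frac12\big(\ell(\cdot;x_t)-\min_w\ell(w;x_t)\big)$. These functions are convex, $1$-Lipschitz, and take values in $[0,1]$.

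Let $\mu$ be the probability measure on $\mathcal W$ with density proportional to $e^{-d\|w\|^2/2}$, relative to Lebesgue measure on the affine hull of $\mathcal W$. Partition $\mathcal W$, up to a null set, into finitely many cells of positive measure and diameter at most $1/(dT)$. Each cell supplies one of its points as an expert, and the prior weight of that expert is the $\mu$-measure of the cell. Put $\xi=\sqrt{2L/d}$.

**Lemma 18.** *Fix a $1$-Lipschitz function $f$ on $\mathcal W$. With probability $1-O(T^2\beta)$, for all starting times $s$ and all $t\ge s$, the range of $f$ over the experts with $D_t(j)\le2$ is at most $4\xi$.*

*Proof.* Fix $s$ and $t$. The probability measure $\mu'\propto\exp(-\sum_{s<r\le t}f_r/\Lambda)\,\mu$ is $d$-strongly log-concave. The sum in the exponent varies by at most $1$ on each cell, so $p_t(j)\le e^2\mu'(\text{cell of }j)$.

Call $j$ *atypical* if $|f(j)-\mathbb E_{\mu'}f|>2\xi$. Then $f$ differs from its mean by more than $\xi$ on the whole cell of $j$. By Fact 8(1), the atypical experts have total $p_t$-weight at most $2e^2\beta$. By Lemma 13, the probability that one of them has depth at most $2$ is at most $2e^4\beta$. Take a union bound over $s$ and $t$. ∎

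*Proof of Theorem 17.* Take $B=d(1+\ln T)$. Let $\beta=(2T)^{-4}$ for pure DP. For approximate DP, let $\beta=c\delta T^{-4}$ with $c$ a small absolute constant.

**Utility Analysis.** Let $w^*$ be a best point, and let $A^*$ consist of the experts whose cells meet $(1-1/T)w^*+\mathcal W/T$. Then $\pi(A^*)\ge T^{-d}e^{-d/2}\ge e^{-B}$. Every expert in $A^*$ is within distance $3/T$ of $w^*$.

With probability $1-O(1/T)$, the event $\mathcal G$ holds and the conclusion of Lemma 18 holds for all of $f_1,\dots,f_T$. Assume this. In any round, join two active experts if both had depth at most $1$ at a common time of the current phase.

All leaders of the phase so far are active, and consecutive leaders are joined. Each active expert is joined to the leader at the time it became active. The graph is therefore connected, and it has at most $F$ vertices. It follows that $r_t\le4F\xi=\tilde O(1/\sqrt d)$.

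Proposition 16 now gives regret $\tilde O(\Lambda d+T/(\Lambda d))$. If privacy holds for all $\Lambda\ge\Lambda_0+\Lambda_1$, then $\Lambda=\Lambda_0+\Lambda_1+\sqrt T/d$ gives regret $\tilde O(\sqrt T+d\Lambda_0+d\Lambda_1)$.

**Privacy Analysis.** For pure DP, the proof of Theorem 12 gives $\Lambda_1=\tilde O(d/\varepsilon)$. For approximate DP, we show that $\Lambda_1=\tilde O(1/\varepsilon)$ suffices.

Fix inputs that differ in round $r$. Mark quantities for the second input with a prime, and let $\psi=f_r-f'_r$. Apply Lemma 18 to $f_r$ and $f_r'$, with depths computed from the first input. With probability $1-O(T^2\beta)$ over the exponential variables, the range of $\psi$ over $\{j:D_t(j)\le2\}$ is at most $8\xi$ for all $s$ and $t$.

Assume this event, and let $s<r\le t$; for other $s$ and $t$ the depths agree. Let $i$ and $i'$ be the leaders on the two inputs. Then

$$\Lambda\big(D_t(j)-D'_t(j)\big)=\psi(j)-(M_t-M'_t),\qquad\psi(i)\le M_t-M'_t\le\psi(i').$$

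Depths on the two inputs differ by at most $2/\Lambda\le1$. So if $\min\{D_t(j),D'_t(j)\}\le1$, then $j,i,i'$ all have depth at most $2$ on the first input. In that case $|D_t(j)-D'_t(j)|\le8\xi/\Lambda$.

For the analysis, consider a modified tracker that answers "no", without using AboveThreshold, whenever $\min\{D_t(j),D'_t(j)\}>1$. This rule is the same on both inputs. On the event above, each run of the modified tracker is $(512L\xi/\Lambda)$-DP for this pair. The privacy argument of Proposition 16 gives $(\varepsilon,\delta/2)$-DP once

$$\Lambda\ge\Lambda_1:=4096L\xi\sqrt{QF\ln(2/\delta)}/\varepsilon=\tilde O(1/\varepsilon).$$

On either input, the real and modified trackers agree whenever condition (c) holds. Including all failure events, the real algorithm is $(\varepsilon,\delta/2+O(T^3\beta))$-DP. This is $(\varepsilon,\delta)$-DP when $c$ is small. ∎

## 6 Conclusion and Open Questions

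Dimension-independent semi-sensitive optimization is possible online, with optimal regret under pure DP. Under full DP, the online price of privacy contains no power of the horizon, but it can be larger than the offline price. For experts we determined this price under both pure and approximate DP.

Two polynomial gaps remain for convex losses under full DP. Under pure DP and for $\varepsilon T>d^2$, the price lies between $d^{3/2}/\varepsilon$ and $\tilde O(d^2/\varepsilon)$. Under approximate DP and for long horizons, it lies between the offline bound $\sqrt d/\varepsilon$ and $\tilde O(d/\varepsilon)$. It would also be useful to implement Theorem 17 in polynomial time.

## Appendix A: Regret Lower Bounds

In each proof, the loss sequence is drawn at random before play begins. Unused rounds at the end have zero loss.

**Theorem 19.** *Let $N$ exceed a sufficiently large constant. Every fully $\varepsilon$-DP experts algorithm has regret $\Omega(\min\{T,\log^2N/\varepsilon\})$. If $\delta\le\varepsilon/\sqrt{\ln N}$, every fully $(\varepsilon,\delta)$-DP experts algorithm has regret $\Omega(\min\{T,\log^{3/2}N/\varepsilon\})$.*

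The remaining term $\sqrt{T\log N}$ of Theorem 3 is necessary even without privacy (Cesa-Bianchi and Lugosi, 2006). For bounded $N$, the privacy term is the standard bound $\Omega(\min\{T,1/\varepsilon\})$. It follows from group privacy by making one of two experts correct for $\Theta(\min\{T,1/\varepsilon\})$ rounds.

**Theorem 20.** *Let $d$ exceed a sufficiently large constant. Every fully $\varepsilon$-DP algorithm for convex $1$-Lipschitz losses on $\mathcal B^d$ has regret $\Omega(\min\{T,\sqrt{dT/\varepsilon},d^{3/2}/\varepsilon\})$. This holds even when the losses are nonnegative and have a common zero.*

**Theorem 21.** *For every finite $k\ge2$ there is a convex problem on which every $\varepsilon$-semi-sensitive DP algorithm has regret $\Omega(\min\{T,\sqrt{T\log k/\varepsilon}\})$.*

### A.1 Experts

*Proof of Theorem 19.* Let $b=\lfloor\frac12\log_2N\rfloor$ and $c=10^{-3}$. Let $n_0=\min\{T,\lfloor cb^2/\varepsilon\rfloor\}$ for pure DP and $n_0=\min\{T,\lfloor cb^{3/2}/\varepsilon\rfloor\}$ for approximate DP. Use $s=\min\{b,n_0\}$ stages of $\lfloor n_0/s\rfloor$ rounds each, for a total of $n\ge n_0/2$ rounds. For large $b$, the two cases satisfy, respectively,

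$$\varepsilon n\le cbs\qquad\text{and}\qquad\varepsilon n\le cb\sqrt s.\tag{4}$$

Label $4^b$ experts by the strings in $\{0,1\}^{2b}$, and draw a uniform $\sigma\in\{0,1\}^{s+1}$. An expert is *alive* in stage $i$ if its first $i$ bits agree with $\sigma$. Unlabeled experts are never alive. Draw independent $p_j\sim\mathrm{Beta}(b/2,b/2)$, and then independent bits $X_t(j)\sim\mathrm{Ber}(p_j)$. In round $t$, expert $j$ has loss $1-X_t(j)$ if it is alive, and loss $1$ otherwise.

The density of $p_j$ is at least $(4p(1-p))^{b/2-1}$. Integrating over $[3/4,4/5]$ gives $\Pr[p_j\ge3/4]\ge2^{-b/2}/20$. At least $2^b$ experts are always alive, so for large $b$ the best expert has expected loss at most $0.3n$.

Suppose the regret is at most $0.1n$. Given $p$, the learner's choice $j_t$ is independent of $X_t$. Hence

$$\sum_{t\le n}\mathbb E\big[(p_{j_t}-\tfrac12)\mathbf 1\{j_t\text{ is alive}\}\big]\ge0.1n.$$

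Choose a uniformly random round $t_i$ in each stage $i$. Put $j_{t_i}$ into a set $S$ if it agrees with $\sigma$ on the first $i$ bits and disagrees on bit $i+1$. Different stages contribute different experts. The bit $\sigma_{i+1}$ is independent of $p$ and of the first $i$ stages. Therefore $|S|\le s$, and

$$Y:=\sum_{j\in S}(p_j-\tfrac12)\quad\text{satisfies}\quad\mathbb EY\ge s/20.\tag{5}$$

*Pure DP.* The law of $p_j$ is $b$-strongly log-concave. Replace the learner's outputs by its outputs on the all-zero sequence. By Fact 6(1), this changes probabilities by a factor of at most $e^{\varepsilon n}$, and it makes $S$ independent of $p$. By Jensen's inequality and Fact 8(1), for $\lambda>0$,

$$\lambda s/20\le\ln\mathbb Ee^{\lambda Y}\le\varepsilon n+\lambda^2s/(2b).$$

Taking $\lambda=b/20$ gives $\varepsilon n\ge bs/800$, contradicting (4).

*Approximate DP.* The posterior mean of $p_j$ given $X$ is $(b/2+\sum_tX_t(j))/(b+n)$. Thus

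$$\mathbb E\Big[\sum_t(X_t(j)-p_j)\ \Big|\ X\Big]=b\,\mathbb E\big[p_j-\tfrac12\mid X\big].$$

Given $X$, the set $S$ is independent of $p$. Setting $Y_t=\sum_{j\in S}(X_t(j)-p_j)$, we obtain $\sum_t\mathbb EY_t=b\,\mathbb EY\ge bs/20$.

Let $S'$ be the set obtained when the learner's input uses an independent copy of $X_t$, and let $Y'_t=\sum_{j\in S'}(X_t(j)-p_j)$. This variable has mean zero and variance at most $s/4$. Its positive and negative parts therefore have equal means, each at most $\sqrt s/4$. Applying the DP inequality to both parts gives

$$\mathbb EY_t\le(e^\varepsilon-e^{-\varepsilon})\sqrt s/4+2\delta s\le3\varepsilon\sqrt s,$$

where we used $s\le\ln N$. Hence $\varepsilon n\ge b\sqrt s/60$, contradicting (4). ∎

### A.2 Convex Case: Dependence on the Dimension

*Proof of Theorem 20.* Let $p=\lfloor d/2\rfloor$. By shortening the horizon, it suffices to prove the bound $\Omega(\min\{T,\sqrt{dT/\varepsilon}\})$ when $\varepsilon T\le p^2$. Use $s=\lceil\varepsilon T/p\rceil\le p$ stages of $r=\lfloor T/s\rfloor$ rounds each, and put $\gamma=1/(5\sqrt s)$.

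Write a decision as $(a,z)\in\mathbb R^s\times\mathbb R^p$, ignoring any other coordinates. Draw a uniform $\sigma\in\{\pm1\}^s$ and a $p\times s$ matrix $A$ with independent $\mathcal N(0,1/p)$ entries. If $\|A\|>3$, all losses are zero. Otherwise, the loss in stage $i$ is $\frac15e_i$, where

$$e_i(a,z)=\|a_{\le i}-\gamma\sigma_{\le i}\|+\|z-Aa\|.$$

These losses are convex and $1$-Lipschitz. They all vanish at $(\gamma\sigma,\gamma A\sigma)$, which lies in the unit ball.

Fix the constant $\theta$ by $16\sqrt e\,\theta=e^{-40}$. Suppose the regret is at most $\theta\gamma rs/500$. Let $(a^i,z^i)$ be the decision in a uniformly random round of stage $i$, and put $(a^0,z^0)=0$. Call $i\in[s]$ *good* if

$$\|A\|\le3,\qquad\sigma_ia_i^{i-1}\le0,\qquad e_{i-1}(a^{i-1},z^{i-1})\le\theta\gamma,\qquad e_i(a^i,z^i)\le\theta\gamma.$$

The second condition has probability at least $1/2$, because $a^{i-1}$ is independent of $\sigma_i$. By Markov's inequality and Fact 8(3), the expected number of good indices is at least $s(1/2-2/100-e^{-p/2})\ge0.4s$. So with probability at least $0.2$, at least $s/4$ indices are good.

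Let $v^i$ be $a^i-a^{i-1}$ with its first $i-1$ coordinates set to zero. If $i$ is good, the removed part has norm at most $2\theta\gamma$, and hence

$$|v_i^i|\ge\gamma/2,\qquad\|Av^i-(z^i-z^{i-1})\|\le8\theta\gamma.\tag{6}$$

Now fix any sequence of decisions, and let $A$ be independent of it. Reveal the columns of $A$ from last to first. Condition (6) involves only columns $i,\dots,s$. Given the later columns, it requires column $i$ to lie in a fixed ball of radius at most $16\theta$.

The density of a column is at most $(p/2\pi)^{p/2}$, and $\mathcal B^p$ has volume at most $(2\pi e/p)^{p/2}$. So (6) has conditional probability at most $(16\sqrt e\,\theta)^p=e^{-40p}$. It therefore holds for at least $s/4$ indices with probability at most $2^se^{-10ps}$.

By Fact 6(1), the law of the decisions on any input is at most $e^{\varepsilon T}\le e^{ps}$ times their law on the all-zero input. This gives $0.2\le2^se^{-9ps}$, a contradiction. The regret is thus $\Omega(\gamma rs)=\Omega(T/\sqrt s)$, as required. ∎

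### A.3 Convex Case: Dependence on the Sensitive Domain

*Proof of Theorem 21.* We adapt the selection instance of Ghazi et al. (2024). Let $r=\min\{T,\lceil\ln k/(2\varepsilon)\rceil\}$, $s=\lfloor T/r\rfloor$, and $\gamma=1/\sqrt s$. A decision $w\in\mathcal B^{sk}$ consists of blocks $w^{(1)},\dots,w^{(s)}\in\mathbb R^k$.

Stage $i$ contains $r$ copies of an example with public part $i$ and an independent uniform sensitive part $y_i\in[k]$. Its loss is $\|w^{(i)}-\gamma\mathbf e_{y_i}\|$, where $\mathbf e_y$ is a standard basis vector. A single unit vector has zero loss in every stage.

In any round of stage $i$, the learner has seen fewer than $\ln k/(2\varepsilon)$ copies of $y_i$. By Fact 6(1), the law of its decision is at most $\sqrt k$ times a law that does not depend on $y_i$. The $k$ balls of radius $\gamma/2$ around the points $\gamma\mathbf e_y$ are disjoint. So the loss is below $\gamma/2$ with probability at most $1/\sqrt k$. The regret is at least $(1-k^{-1/2})\gamma rs/2=\Omega(\sqrt{rT})$. ∎
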